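\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\MI}{\mathbf I}
\newcommand{\TE}{\mathcal T}
\newcommand{\TEE}{\widehat{\mathcal T}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\dlim}{\xrightarrow{\;d\;}}
\DeclareMathOperator{\mse}{mse}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\begin{document}

\title{Sampling Distribution of the Transfer Entropy Rate\\
in Regular Time-series and Point-process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-likelihood ratio of two nested predictive models is not in general a consistent estimator of transfer entropy, because removing the source takes the process out of the model. We develop the large-sample theory of the infinite-history transfer entropy of a single fitted model, for time series on general state spaces and for point processes in continuous time. Suppose the full model is locally asymptotically normal, mixes sufficiently fast, and satisfies a fourth-moment bound on its information densities. The estimator is then root-$n$ normal and efficient. If the predictive law of the target is smooth in the parameter, and is driven only by the target and the conditioning variables, then $2n$ times the estimator converges to a weighted sum of $\chi^2(1)$ variables, with explicit weights in $[0,1]$. At all other zeros of transfer entropy a $\chi^2$ upper bound holds, provided local likelihood ratios have bounded second moments. We assume neither a model for the reduced process nor stability of its filter. The conditions are verified for a class of finite-memory spiking networks that includes generalised linear models with a refractory period.
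\end{abstract}

Transfer entropy (TE) \cite{Schreiber} measures how much the past of a source improves prediction of a target whose own past is known. For Gaussian autoregressions it equals half the Granger causality \cite{BBS}. Barnett and Bossomaier \cite{BB} proposed to estimate it, in an arbitrary parametric Markov model, by the normalised log-likelihood ratio between the model and the nested submodel in which the source has no effect. They gave a $\chi^2$ null distribution, and suggested that the theory should extend to point processes.

The nested statistic is a valid test statistic, but the consistency asserted in \cite[Theorem~1a]{BB} requires the predictor obtained by averaging over the source to lie in the submodel. This can fail. Let $X_t=\beta Y_{t-1}+\varepsilon_t$, with independent fair signs $Y_t$ and standard normal $\varepsilon_t$, and fit $\beta$ and the noise variance. The statistic tends to $\frac12\log(1+\beta^2)$, while the TE is at most $\log 2$. With infinite histories the difficulty arises even for Gaussian autoregressions and finite chains, since a component of a Markov process is seldom Markov.

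The remedy is to fit only the full model and to compute the TE of the fit. For Gaussian vector autoregressions (VARs), Gutknecht and Barnett \cite{GB} found the null law of this ``single-regression'' estimator in the unconditional case, by differentiating a Riccati equation. That is the closest precedent for our work. In a nonlinear model the Riccati equation is replaced by a nonlinear filter, and it is not evident that TE is even differentiable in the parameters. The smoothness theorems of \cite{HM,TD} for entropy rates rest on exponential forgetting by the filter. For finite chains, the limit laws of \cite{KS} describe the information rate when the target is itself Markov; see \cite{Jiao,SF} for convergence and concentration bounds. For point processes there are definitions \cite{SPL,CE}, nested likelihood tests \cite{Kim} and an estimator calibrated by surrogates \cite{SSL}, but we know of no sampling theory for the TE rate.

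Here we obtain such a theory in both discrete and continuous time, under conditions (A1)--(A5) below, without analysing any filter. The idea is that the cost of ignoring the remote past is bounded by the mutual information between past and future, however long the record. A parameter change $\delta$ may therefore be studied on a window of length $M/|\delta|^2$. There the two laws are contiguous, and the bounded cost is negligible when $M$ is large.

\medskip

We begin with notation. Time runs over $\mathbb Z$ or $\mathbb R$, and in the first case $\int_0^n dt$ means a sum over $0\le t<n$. The stationary process $U=(X,Y,Z,H)$ consists of a target $X$, a source $Y$, variables $Z$ to be conditioned on, and variables $H$ to be ignored. Either of $Z,H$ may be absent. We put
\[
V=(X,Z),\qquad W=(X,Y,Z),
\]
and let $R$ stand for either $V$ or $W$. Subscripts, as in $U_{<0}$ and $U_{[a,b)}$, denote restriction in time. In discrete time the components take values in standard Borel spaces, and finite windows have densities with respect to products of $\sigma$-finite measures. In continuous time each component is a point process with finitely many types of point and finite mean rate, and finite windows have densities with respect to independent unit Poisson processes.

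A model is a family of such laws $\PP_\theta$, with $\theta$ in an open set $\Theta\subseteq\mathbb R^m$. The true parameter is $\theta^*$, and an asterisk denotes evaluation there. The model specifies a \emph{predictive kernel} $f=f_\theta(x\,|\,U_{<0})$. This is the conditional density of $X_0$ with respect to a measure $\mu$ or, for point processes, the conditional intensity of target type $x$, with $\mu$ counting measure. For a $\sigma$-field $\cA$ of past events write $f^{\cA}=\E_\theta[f_\theta|\cA]$, and write $f^R$ when $\cA=\sigma(R_{<0})$. The TE is
\begin{equation}\label{eq:te}
\TE(\theta)=\E_\theta\,\kappa(f^W,f^V),\qquad
\kappa(f,g)=\int\Big(f\log\frac fg-f+g\Big)d\mu .
\end{equation}
In discrete time this is the conditional mutual information $\MI(X_0;Y_{<0}|X_{<0},Z_{<0})$. In continuous time it is the TE rate of \cite{SPL}. For $\cB\subseteq\cA$, conditioning on $\cA$ gives
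\begin{equation}\label{eq:pyth}
\E\,\kappa(f,f^{\cB})=\E\,\kappa(f,f^{\cA})+\E\,\kappa(f^{\cA},f^{\cB}).
\end{equation}

Any density $p$ for $R_{[0,n)}$ factorises causally as $p=p^Xp^\circ$. If $p_t$ is the predictive kernel of the target given $R_{[0,t)}$, the \emph{target factor} is
\[
p^X=\prod_{0\le t<n}p_t(X_t)\qquad\text{or}\qquad
p^X=\exp\sum_x\Big[\int_0^n\log p_t(x)\,dN_x(t)-\int_0^n(p_t(x)-1)\,dt\Big],
\]
where $N_x$ counts points of type $x$. The factor $p^\circ$ is formed likewise from the remaining components (given also $X_t$, in discrete time). We use two standard facts; see \cite{Bremaud} for point processes. First, replacing either factor by the corresponding factor of another density, on the whole window or a subinterval, gives a function with integral at most $1$. Second, if $p_t$ is the true kernel in some filtration and $q_t$ is predictable in that filtration, then
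\begin{equation}\label{eq:chain}
\E\log(p^X/q^X)=\int_0^n\E\,\kappa(p_t,q_t)\,dt .
\end{equation}
The log-likelihood ratio relevant to TE compares the target factors of two marginals of the \emph{same} law:
\[
\ell^\theta[a,b)=\log\frac{p_\theta^X(W_{[a,b)})}{p_\theta^X(V_{[a,b)})},
\qquad \ell_n^\theta=\ell^\theta[0,n).
\]

We make three standing assumptions. Suprema in $\theta$ are over a neighbourhood of $\theta^*$, window lengths are integers, and $C$ denotes constants independent of $\theta$ and of the window.
\begin{itemize}
\item[(A1)] \emph{Bounded information.} The law of $(U_{<0},U_{\ge0})$ has a log-density $\iota_\theta$ with respect to the product of its marginals, and $\sup_\theta\E_\theta[\iota_\theta^4+(\ell_1^\theta)^4]<\infty$. (In discrete time $\ell_1^\theta=0$.) We put $K=\sup_\theta\MI_\theta(U_{<0};U_{\ge0})$.
\item[(A2)] \emph{Mixing.} $\sum_j\alpha(j)^{1/4}<\infty$, where $\alpha(j)$ is the supremum over $\theta$ of the strong mixing coefficient between $U_{<0}$ and $U_{\ge j}$.
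\item[(A3)] \emph{Local asymptotic normality.} For every bounded sequence $u_n$, the likelihood ratio $L_n$ of $\theta_n=\theta^*+u_n/\sqrt n$ to $\theta^*$, based on $U_{[0,n)}$, satisfies
\[
\log L_n=u_n\tp\Delta_n/\sqrt n-\tfrac12u_n\tp Fu_n+o_{\PP_*}(1).
\]
The score $\Delta_n$ is a martingale in the filtration $\sigma(U_{<n})$, whose increments are the time shifts of a function of $U$ with covariance matrix $F$.
\end{itemize}
By Le Cam's first lemma \cite[Ch.~6]{vdV}, (A3) makes $\PP_{\theta^*+\delta}$ and $\PP_*$ mutually contiguous, as $\delta\to0$, on windows of length $O(|\delta|^{-2})$. On windows of length $o(|\delta|^{-2})$ their total variation distance tends to zero.

Our first observation is that a likelihood ratio controls its causal factors. A version in expectation underlies the estimators of \cite{Jiao}. Let $P,Q$ be laws for a collection of variables that includes $R_{[0,n)}$, and let $p,q$ be the densities they give to $R_{[0,n)}$. Then
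\[
\Lambda\equiv\log\frac{dP}{dQ}=A+B+B',\qquad A=\log\frac{p^X}{q^X},\quad B=\log\frac{p^\circ}{q^\circ},
\]
where $B'$ is the log-likelihood ratio of the other variables given $R_{[0,n)}$, and the value $+\infty$ is allowed. Under $P$, each of $e^{-A},e^{-B},e^{-B'}$ has mean at most $1$. Hence $A,B,B'$ have non-negative means, and each falls below $-y$ with probability at most $e^{-y}$. Since $-A^-\le A\le\Lambda+B^-+(B')^-$, we have
\begin{prop}\label{p:factor}
Under $P$,
\[
0\le\E A\le\E\Lambda\qquad\text{and}\qquad |A|\le\Lambda^++\Xi,
\]
where $\Xi$ is a sum of three non-negative variables with tails at most $e^{-y}$. The same holds if $p,q$ are conditional densities, given variables of the collection that have the same law under $P$ and $Q$. \qed
\end{prop}

Let $A_n^R$ be the log-ratio of the target factors of $R_{[0,n)}$ with and without conditioning on $R_{<0}$. Take $P=\PP_\theta$, and let $Q$ be the product of its past and future marginals, so that $\Lambda=\iota_\theta$. Then $0\le\E A_n^R\le K$ and $\|A_n^R\|_4\le C$. Define $\tilde\ell^\theta[a,b)$ like $\ell^\theta[a,b)$, but with numerator and denominator conditioned on $W_{<a}$ and $V_{<a}$ respectively. It is additive over adjacent intervals, it has mean $(b-a)\TE(\theta)$ by \eqref{eq:chain}, and
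\begin{equation}\label{eq:tilde}
\tilde\ell^\theta[0,n)-\ell^\theta_n=A_n^W-A_n^V .
\end{equation}

Next, borrowing a device of Birch \cite{Birch}, we reveal the whole of the remote past. Set
\begin{equation}\label{eq:fields}
\cA_k^R=\sigma(U_{<-k},R_{<0}),\qquad \cG^R=\bigcap_k\cA_k^R .
\end{equation}
Apply Proposition~\ref{p:factor} to the laws of $R_{[0,n)}$ given $U_{<0}$ and given $R_{<0}$. By \eqref{eq:chain} and stationarity,
\[
\int_0^n\E_\theta\,\kappa(f^{\cA_t^R},f^R)\,dt\le\MI_\theta(R_{[0,n)};U_{<0}|R_{<0})\le K .
\]
The integrand is non-increasing by \eqref{eq:pyth}. Collecting these bounds gives
\begin{prop}\label{p:boundary}
Under (A1), for all $\theta$ near $\theta^*$ and all $n\ge1$,
\[
\|\ell_n^\theta-\tilde\ell^\theta[0,n)\|_{L^4(\PP_\theta)}\le C,\qquad
|\E_\theta\ell_n^\theta-n\TE(\theta)|\le K,\qquad
\E_\theta\,\kappa(f^{\cA_n^R},f^R)\le K/n .
\]
\qed
\end{prop}

Thus $\ell^\theta[a,b)$, which depends only on its own window, is additive up to a bounded error. We use this to prove a central limit theorem, and from that to deduce differentiability of $\TE$. For a function $\zeta$ of $U_{\ge j}$, McLeish's inequality \cite{McLeish} reads
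\begin{equation}\label{eq:mcl}
\|\E[\zeta|U_{<0}]-\E\zeta\|_2\le C\alpha(j)^{1/4}\|\zeta\|_4 .
\end{equation}
By (A2), a sum of $N$ variables that are bounded in $L^4$ and depend on disjoint intervals with integer endpoints therefore has variance at most $CN$.

Cut $[0,n)$ into blocks of length $b$, the last possibly shorter, and let $S_{n,b}$ be the centred sum of $\ell^\theta$ over these blocks. Merge neighbouring blocks in pairs, from the left, and repeat until one block remains. Each merger creates a defect $\ell^\theta(\text{union})-\ell^\theta(\text{left})-\ell^\theta(\text{right})$. This depends only on the union, and is bounded in $L^4$ by Proposition~\ref{p:boundary}. Round $i=0,1,\ldots$ contains at most $n/(2^ib)$ mergers, with disjoint unions. Summing standard deviations over the rounds,
\begin{equation}\label{eq:block}
\|\ell_n^\theta-\E_\theta\ell_n^\theta-S_{n,b}\|_2\le C\sum_{i\ge0}\sqrt{n/(2^ib)}\le C\sqrt{n/b}.
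\end{equation}
With $b=1$, (A1) and Proposition~\ref{p:boundary} now give
\begin{equation}\label{eq:var}
\E_\theta\big(\ell_n^\theta-n\TE(\theta)\big)^2\le Cn .
\end{equation}

Fix $b$ and take $\theta=\theta^*$. The centred block terms $\zeta_j$ are stationary, ergodic and adapted, and $\sum_j\|\E[\zeta_j|U_{<0}]\|_2<\infty$ by \eqref{eq:mcl}. Under this condition their partial sums differ by an $L^2$-bounded term from a martingale with stationary square-integrable increments (Gordin's decomposition), and such martingales obey the central limit theorem \cite[Chs.~3, 5]{HH}. So $(S_{n,b},\Delta_n)/\sqrt n$ has a centred Gaussian limit, with convergence of second moments. The approximation \eqref{eq:block} is uniform in $n$. Hence the limiting covariance matrices form a Cauchy sequence in $b$, and for some $\sigma^2$ and $c\in\mathbb R^m$,
\begin{equation}\label{eq:clt}
\frac1{\sqrt n}\begin{pmatrix}\ell_n^*-n\TE(\theta^*)\\ \Delta_n\end{pmatrix}
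\dlim\mathcal N\left(0,\begin{pmatrix}\sigma^2&c\tp\\ c&F\end{pmatrix}\right)\quad\text{under }\PP_* .
\end{equation}

Now let $\theta_n=\theta^*+u_n/\sqrt n$ with $u_n\to u$. Le Cam's third lemma \cite[Ch.~6]{vdV} says that passing to $\PP_{\theta_n}$ shifts a jointly Gaussian limit by its covariance with $\log L_n$. So under $\PP_{\theta_n}$ the first coordinate of \eqref{eq:clt} tends to $\mathcal N(c\tp u,\sigma^2)$, and $\log L_n$ is tight. Proposition~\ref{p:factor}, with $P=\PP_{\theta_n}$, $Q=\PP_*$ on $[0,n)$ and both choices of $R$, shows that $\ell_n^{\theta_n}-\ell_n^*$ is tight as well. Therefore
\[
\sqrt n\big(\TE(\theta_n)-\TE(\theta^*)\big)+\frac{\ell_n^{\theta_n}-n\TE(\theta_n)}{\sqrt n}
\dlim\mathcal N(c\tp u,\sigma^2)\quad\text{under }\PP_{\theta_n}.
\]
The second term is bounded in $L^2$ by \eqref{eq:var}, and its mean tends to zero. The first term is deterministic, so it must be bounded. The sum is then uniformly integrable, and taking means shows that the first term tends to $c\tp u$. Any sequence $\delta\to0$ has a subsequence of the form $u_n/\sqrt n$ with $n=\lceil|\delta|^{-2}\rceil$ and $u_n$ convergent. This proves
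\begin{prop}\label{p:diff}
Under (A1)--(A3), the limit \eqref{eq:clt} holds, and $\TE(\theta^*+\delta)=\TE(\theta^*)+c\tp\delta+o(|\delta|)$. \qed
\end{prop}

At a zero of $\TE$ the gradient vanishes, and the null distribution depends on the next term. Let
\[
\Theta_0=\{\theta:\ f_\theta\text{ depends on the past only through }V_{<0}\}.
\]
Then $\TE=0$ on $\Theta_0$. When $H$ is absent this is the null set of \cite{BB}. For $\theta^*\in\Theta_0$ we use a smoothness condition on the kernel of the full model.
\begin{itemize}
\item[(A4)] With $\delta=\theta-\theta^*$, we have $f_\theta=f_*(1+\delta\tp s+r_\theta)$, where
\[
\E_\theta\!\int f_*r_\theta^2\,d\mu=o(|\delta|^2),\qquad \sup_\theta\E_\theta\!\int f_*(1+|s|^3)\,d\mu<\infty .
\]
Regard $\psi=s\sqrt{f_*}$ as an $L^2(\mu)^m$-valued function of the past. For each $\epsilon>0$ there is a bounded function $\psi_\epsilon$ of a finite window of the past, with $\E_\theta\|\psi-\psi_\epsilon\|^2\le\epsilon$ throughout some neighbourhood of $\theta^*$. Finally, $F_X\equiv\E_*\int\psi\psi\tp d\mu\le F$.
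\end{itemize}
The last requirement says that the Fisher information of the target is part of the total. We shall show that the second-order term is governed by
\begin{equation}\label{eq:J}
J=\E_*\!\int(\psi^W-\psi^V)(\psi^W-\psi^V)\tp d\mu,\qquad \psi^R=\E_*[\psi\,|\,\cG^R].
\end{equation}
Since $\cG^V\subseteq\cG^W$, the difference $\psi^W-\psi^V$ is an orthogonal projection of $\psi$, so $0\le J\le F_X\le F$. If $H$ is absent then $\psi^W=\psi$.

We first reduce information to a mean-square error, as is familiar for weak signals \cite{GSV}. Write $\mse_\theta(\zeta|\cA)=\E_\theta\|\zeta-\E_\theta[\zeta|\cA]\|^2$. Let $\cA$ be any $\sigma$-field of past events containing $\sigma(V_{<0})$. Put $\xi=\delta\tp s+r_\theta$, $\bar\xi=\E_\theta[\xi|\cA]$ and $\phi(y)=(1+y)\log(1+y)-y$. Because $f_*$ is $\cA$-measurable,
\[
\E_\theta\,\kappa(f,f^\cA)=\E_\theta\!\int f_*\,[\phi(\xi)-\phi(\bar\xi)]\,d\mu .
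\]
For $y=y_1+y_2\ge-1$ we have
\[
|\phi(y)-\tfrac12y^2|\le C\min(y^2,|y|^3)\le C(|y_1|^3+y_2^2).
\]
Apply this to $\xi$ and, using Jensen's inequality, to $\bar\xi$. By (A4) we may replace $\phi(y)$ by $\frac12y^2$ and then discard $r_\theta$, at total cost $o(|\delta|^2)$. Thus, \emph{uniformly in} $\cA$,
\begin{equation}\label{eq:mse}
\E_\theta\,\kappa(f,f^\cA)=\tfrac12\mse_\theta(\delta\tp\psi|\cA)+o(|\delta|^2).
\end{equation}

Fix $R$ and write $\cA_k=\cA_k^R$. Let $\delta\to0$ with $\delta/|\delta|\to e$, and put $\zeta=e\tp\psi$. Fix $k$ and $M$, and let $n=\lceil M/|\delta|^2\rceil$. From \eqref{eq:pyth}, \eqref{eq:mse} and Proposition~\ref{p:boundary},
\begin{equation}\label{eq:sandwich}
\mse_\theta(\zeta|\cA_k)-o(1)\le\frac{2\,\E_\theta\,\kappa(f,f^R)}{|\delta|^2}\le\mse_\theta(\zeta|\cA_n)+\frac{2K}M+o(1).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\liminf\mse_\theta(\zeta|\cA_k)\ge\mse_*(\zeta|\cA_k),\qquad
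\limsup\mse_\theta(\zeta|\cA_n)\le\mse_*(\zeta|\cG^R).
\end{equation}
The square root of $\mse$ is a seminorm dominated by the $L^2$ norm. By (A4) it therefore suffices to prove \eqref{eq:claim} when $\zeta$ depends on a finite window $[-j,0)$ and is bounded. After scaling, $\|\zeta\|\le1$.

The laws $\PP_\theta$ and $\PP_*$ are typically singular on the infinite past, so we pass to the finite-window fields $\cB_{k,N}=\sigma(U_{[-Nk,-k)},R_{[-k,0)})\subseteq\cA_k$. Let
\[
i_{k,N}(\theta)=\MI_\theta(U_{[-k,0)};U_{<-Nk}\,|\,U_{[-Nk,-k)})=K_{Nk}-K_{(N-1)k},
\]
where $K_l=\MI_\theta(U_{<0};U_{[0,l)})$ increases with $l$ and is at most $K$. The chain rule also gives
\[
i_{k,N}=\MI_\theta(U_{[-k,0)};U_{<-k})-\MI_\theta(U_{[-k,0)};U_{[-Nk,-k)}),
\]
which is non-increasing in $N$. Hence $i_{k,N}\le K/N$. For $Nk\ge j$, Pinsker's inequality for the conditional laws of $U_{[-k,0)}$ yields
\begin{equation}\label{eq:pinsker}
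\E_\theta\big\|\E_\theta[\zeta|\cA_k]-\E_\theta[\zeta|\cB_{k,N}]\big\|^2
\le2\,\MI_\theta(U_{[-k,0)};U_{<-Nk}|\cB_{k,N})\le2\,i_{k,N}(\theta).
\end{equation}
The last step uses that $R_{[-k,0)}$ is a function of $U_{[-k,0)}$.

For the first claim, \eqref{eq:pinsker} gives $\mse_\theta(\zeta|\cA_k)\ge\mse_\theta(\zeta|\cB_{k,N})-2K/N$. The error on the right is an infimum over predictors bounded by $1$ on a fixed window. Convergence in total variation shows that it tends to $\mse_*(\zeta|\cB_{k,N})$, which is at least $\mse_*(\zeta|\cA_k)$. Now let $N\to\infty$.

For the second claim, choose versions of $h_l=\E_*[\zeta|\cB_{l,2}]$ that are everywhere bounded by $1$. At $\theta^*$ we have $i_{l,2}=K_{2l}-K_l\to0$. So \eqref{eq:pinsker} and reverse martingale convergence give $h_l\to\E_*[\zeta|\cG^R]$ in $L^2(\PP_*)$. Take $l=\lceil1/|\delta|\rceil$. Then $h_n-h_l\to0$ in $\PP_*$-probability. This difference depends on a window of length $O(|\delta|^{-2})$, so by contiguity it also tends to zero in $\PP_\theta$-probability. Meanwhile $\zeta-h_l$ depends on a window of length $o(|\delta|^{-2})$, where the two laws merge in total variation. Since $h_n$ is $\cA_n$-measurable,
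\[
\mse_\theta(\zeta|\cA_n)\le\E_\theta\|\zeta-h_n\|^2=\E_\theta\|\zeta-h_l\|^2+o(1)
=\E_*\|\zeta-h_l\|^2+o(1)\to\mse_*(\zeta|\cG^R).
\]
This establishes \eqref{eq:claim}. No rate of convergence of $h_l$ was needed.

Letting $k,M\to\infty$ in \eqref{eq:sandwich} shows that its middle term tends to $\mse_*(e\tp\psi|\cG^R)$. By \eqref{eq:pyth}, $\TE(\theta)=\E_\theta\kappa(f,f^V)-\E_\theta\kappa(f,f^W)$. Subtracting the two limits, and using compactness of the unit sphere, we obtain
\begin{prop}\label{p:null}
Under (A1), (A3) and (A4), if $\theta^*\in\Theta_0$ then $\TE(\theta^*+\delta)=\frac12\delta\tp J\delta+o(|\delta|^2)$. \qed
\end{prop}

TE can also vanish outside $\Theta_0$, for instance when $H$ drives the target but the source carries no information about it. At such points we obtain an upper bound, using
\begin{itemize}
\item[(A5)] In (A3), $\PP_{\theta_n}\ll\PP_*$ on $[0,n)$ for large $n$, and $\limsup_n\E_*L_n^2<\infty$.
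\end{itemize}
Suppose $\TE(\theta^*)=0$ and $u_n\to u$. Propositions~\ref{p:factor} and \ref{p:boundary} give
\begin{equation}\label{eq:upper}
n\TE(\theta_n)\le K+\E_{\theta_n}\ell_n^{\theta_n}\le K+\E_*[L_n\log L_n]+\E_{\theta_n}\ell_n^* .
\end{equation}
By (A3) and uniform integrability, $\E_*[L_n\log L_n]\to\frac12u\tp Fu$.

To bound the last term, note that $\tilde\ell^*=0$ almost surely, so $\ell_n^*=A_n^V-A_n^W$ by \eqref{eq:tilde}. For $j<n$ the increment $D=A_n^R-A_j^R$ satisfies $\E_*e^{-D}\le1$. The means $\E_*A_n^R$ therefore increase, and they are bounded by $K$. Hence $\E_*(D-1+e^{-D})\le\E_*D\to0$ as $j\to\infty$, uniformly in $n$. Thus $D\to0$ in probability and, being bounded in $L^4$, in $L^2$. So $\ell_n^*$ is a Cauchy sequence in $L^2(\PP_*)$.

By (A5) and the Cauchy--Schwarz inequality, $\limsup_n|\E_{\theta_n}(\ell_n^*-\ell_j^*)|\to0$ as $j\to\infty$. For fixed $j$, the likelihood ratio on $[0,j)$ tends to $1$ in $L^1$ and is bounded in $L^2$, so $\E_{\theta_n}\ell_j^*\to\E_*\ell_j^*\le K$. Now \eqref{eq:upper} gives $\limsup n\TE(\theta_n)\le\frac12u\tp Fu+2K$. If $\delta/|\delta|\to e$ and $n=\lceil M/|\delta|^2\rceil$, this reads $\limsup\TE(\theta^*+\delta)/|\delta|^2\le\frac12e\tp Fe+2K/M$. Letting $M\to\infty$ gives
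\begin{prop}\label{p:upper}
Under (A1), (A3) and (A5), if $\TE(\theta^*)=0$ then $\TE(\theta^*+\delta)\le\frac12\delta\tp F\delta+o(|\delta|^2)$. \qed
\end{prop}

We can now state the main result. Let $F$ be non-singular, and let $\hat\theta$ be an estimator based on $U_{[0,n)}$ with the usual maximum-likelihood expansion
\begin{equation}\label{eq:mle}
\sqrt n(\hat\theta-\theta^*)=F^{-1}\Delta_n/\sqrt n+o_{\PP_*}(1).
\end{equation}
Define $\TEE=\TE(\hat\theta)$. By Proposition~\ref{p:boundary}, this is the expected log-likelihood ratio per unit time under the fitted model.

\begin{theo}\label{t:main}
Assume (A1)--(A3), $F$ non-singular, and \eqref{eq:mle}.
\begin{itemize}
\item[(a)] $\sqrt n\,(\TEE-\TE(\theta^*))\dlim\mathcal N(0,c\tp F^{-1}c)$, with $c$ as in \eqref{eq:clt}. No regular estimator has smaller asymptotic variance.
\item[(b)] If $\theta^*\in\Theta_0$ and (A4) holds, then
\[
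2n\TEE\dlim\sum_{i=1}^m w_i\,\chi_i^2(1),\qquad 0\le w_i\le1,
\]
where the $\chi^2$ variables are independent, and the $w_i$ are the eigenvalues of $F^{-1}J$, with $J$ given by \eqref{eq:J}. If $\Theta_0$ is a $C^1$ manifold of codimension $d$ near $\theta^*$, at most $d$ weights are non-zero. Under the alternatives $\theta^*+u/\sqrt n$, the limit is $(G+u)\tp J(G+u)$ with $G\sim\mathcal N(0,F^{-1})$.
\item[(c)] If $\TE(\theta^*)=0$ and (A5) holds, then $\limsup_n\PP_*(2n\TEE>y)\le\PP(\chi^2(m)>y)$ for every $y$. \qed
\end{itemize}
\end{theo}

\noindent To prove it, note that $\sqrt n(\hat\theta-\theta^*)$ tends to $G$ under $\theta^*$, and by the third lemma to $G+u$ under $\theta^*+u/\sqrt n$. Substituting $\delta=\hat\theta-\theta^*$ in Propositions~\ref{p:diff}, \ref{p:null} and \ref{p:upper} gives the three limit statements. For a functional with gradient $c$ in a locally asymptotically normal model, the convolution theorem \cite[Chs.~8, 9]{vdV} states that the limit law of any regular estimator has $\mathcal N(0,c\tp F^{-1}c)$ as a convolution factor. This gives efficiency. The range of the weights follows from $0\le J\le F$. Finally, $\TE$ vanishes on $\Theta_0$, so by Proposition~\ref{p:null} the tangent space of $\Theta_0$ lies in the kernel of $J$.

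There is also a consistent estimator that is literally a log-likelihood ratio of the data. Round $\hat\theta$ to a nearest point $\bar\theta$ of $n^{-1/2}\mathbb Z^m$, following Le Cam. With probability arbitrarily close to $1$, $\bar\theta$ is one of boundedly many deterministic points within $O(n^{-1/2})$ of $\theta^*$. For each such point $\theta$, Proposition~\ref{p:factor} with $P=\PP_*$ and $Q=\PP_\theta$ shows that $\ell_n^\theta-\ell_n^*$ is tight. By \eqref{eq:clt}, $\ell_n^{\bar\theta}/n$ is therefore root-$n$ normal about $\TE(\theta^*)$, with asymptotic variance $\sigma^2\ge c\tp F^{-1}c$. The repair to \cite{BB} is thus to obtain the denominator by marginalising the fitted model.

The weights in (b) can be estimated by numerical differentiation, as in \cite{HL}. If $\epsilon_n\to0$ and $\sqrt n\,\epsilon_n\to\infty$, Proposition~\ref{p:null} gives $2\TE(\hat\theta+\epsilon_ne)/\epsilon_n^2\to e\tp Je$ in probability, for every $e$. Together with a consistent estimate of $F$, this yields asymptotically exact critical values when $J\ne0$. For interval estimation one may take the range of $\TE$ over a Wald confidence ellipsoid. Its asymptotic coverage is at least nominal. Its length is $O_{\PP}(n^{-1/2})$, and shrinks automatically to $O_{\PP}(n^{-1})$ in cases (b) and (c).

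The theorem also says exactly when the ordinary $\chi^2(d)$ law survives. Suppose that $H$ is absent and $\theta=(\beta,\eta,\gamma)$, where $(\beta,\eta)$ parametrises the target kernel, $\gamma$ parametrises the remaining factor of the likelihood, and $\Theta_0=\{\beta=0\}$. Then $F$ is block diagonal, with $(\beta,\eta)$ block given by $F_X$, and $J$ vanishes outside its $\beta\beta$ block. The $d$ relevant weights are the eigenvalues of $F_{\rm eff}^{-1}J_{\beta\beta}$. Here $F_{\rm eff}$ is the Gram matrix of $\psi_\beta$ after removing its projection on the span of the coordinates of $\psi_\eta$. By comparison, $J_{\beta\beta}$ is its Gram matrix after removing its projection on the larger space of all $\cG^V$-measurable variables. So \emph{the limit is $\chi^2(d)$ if and only if each coordinate of $\E_*[\psi_\beta|\cG^V]$ lies in the span of the coordinates of $\psi_\eta$.}

The same weights measure the error in reading the nested statistic as TE. At $\beta=v/\sqrt n$ its classical non-centrality parameter is $v\tp F_{\rm eff}v$ \cite[Ch.~16]{vdV}, whereas $2n\TE\to v\tp J_{\beta\beta}v$. For a stable Gaussian VAR with non-singular noise, $\psi_\beta$ is linear in the lagged source, so $J$ is determined by the conditional covariance of those lags. With $Z$ absent, (b) then reduces to \cite[Theorem~3.1]{GB}. Formula \eqref{eq:J} covers the conditional case without change.

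\medskip

We now verify the assumptions for spike trains. Consider finitely many neurons, divided in any way among $X,Y,Z,H$, with conditional intensities
\begin{equation}\label{eq:glm}
\lambda_i(t)=\rho_i(t)\exp g_i(t;\theta).
\end{equation}
Both $\rho_i$ and $g_i$ are time-invariant measurable functions of the spikes in $[t-\tau,t)$, for some finite $\tau$. The gate $\rho_i\in\{0,1\}$ does not depend on $\theta$.

\begin{theo}\label{t:spikes}
Suppose that near $\theta^*$ the $g_i$ are $C^2$ in $\theta$, and are uniformly bounded together with their first two derivatives. Then the stationary network \eqref{eq:glm} satisfies (A1)--(A5), with
$F=\sum_i\E_*[\lambda_i\nabla g_i\nabla g_i\tp]$. If moreover the $g_i$ are linear in $\theta\in\mathbb R^m$ and $F$ is non-singular, the maximum-likelihood estimator conditional on $U_{[0,\tau)}$ satisfies \eqref{eq:mle}, so that Theorem~\ref{t:main} applies to it. \qed
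\end{theo}

\noindent This includes the generalised linear model with exponential link, bounded filters of finite duration and an absolute refractory period, since the refractory period bounds the spike counts that enter $g_i$. There is no restriction on coupling strength or feedback.

For the proof we use the thinning construction of \cite{BM}. Let $\bar\lambda$ bound all the intensities. Generate candidate spikes of each type at rate $2\bar\lambda$, and accept each with probability $\lambda_i/(2\bar\lambda)$. A \emph{gap}, meaning an interval of length $\tau$ without candidates, empties the memory of the network. Running forward from the most recent gap defines the stationary process. If $[0,j)$ contains a gap, then $U_{\ge j}$ is determined by randomness after time $0$. The contrary event has exponentially small probability, which proves (A2).

Finite memory gives $\iota_\theta=\log p_\theta(U_{[0,\tau)}|U_{<0})-\log p_\theta(U_{[0,\tau)})$. The first logarithm is at most $C(1+\nu)$, where $\nu$ is the Poisson number of candidates in the window. Each of $-\log p_\theta(U_{[0,\tau)})$ and $-\iota_\theta$ exceeds $y$ with probability at most $e^{-y}$. So all moments of $\iota_\theta$ are uniformly bounded. Filtered intensities are also at most $\bar\lambda$, so each target factor in $\ell_1^\theta$ has logarithm at most $C(1+\nu)$, with $\nu$ now counted on $[0,1)$. Its reciprocal has mean at most $1$, as we see by exchanging it for the unit Poisson factor. This proves (A1).

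Given the candidates, each acceptance decision has $\chi^2$-divergence at most $C|\delta|^2$ between $\theta^*+\delta$ and $\theta^*$. Let $\nu_n$ count candidates from the last gap before $0$ up to time $n$. By successive conditioning and Jensen's inequality,
\[
\E_*L_n^2\le\E(1+C|\delta|^2)^{\nu_n}.
\]
Here $\nu_n$ is a geometric variable plus an independent Poisson variable with mean $O(n)$. This gives (A5). It also shows that the likelihood ratio on a fixed window tends to $1$.

On $[\tau,n)$ the conditional log-likelihood ratio is
\[
\sum_i\int\big[\log(1+\xi_i)\,dN_i-\xi_i\lambda_i^*\,dt\big],\qquad
\xi_i=e^{g_i(\theta)-g_i(\theta^*)}-1=\delta\tp\nabla g_i+O(|\delta|^2).
\]
For $\delta=u_n/\sqrt n$ this equals $\sum_i\int\xi_i(dN_i-\lambda_i^*dt)-\frac12\sum_i\int\xi_i^2dN_i+O_{\PP}(n^{-1/2})$. The martingale isometry and the ergodic theorem now give (A3), with $\Delta_n=\sum_i\int_0^n\nabla g_i(dN_i-\lambda_i^*dt)$. Condition (A4) holds with $s=\nabla g_x$: the remainder is uniformly $O(|\delta|^2)$, $\psi$ is bounded and has finite memory, and $F_X$ is part of the sum defining $F$. Lastly, if the $g_i$ are linear the conditional log-likelihood is concave. A pointwise quadratic expansion of a concave criterion, with non-singular curvature and tight linear term, determines its maximiser up to $o_{\PP}(1)$ \cite{HP}. This is \eqref{eq:mle}, and the proof is complete.

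Two neurons suffice to show the effect of feedback. Let $B_t^X$ and $B_t^Y$ indicate a spike of $X$ or $Y$ in $[t-1,t)$, and take
\[
\lambda_X(t)=\exp(\eta+\beta B_t^Y),\qquad\lambda_Y(t)=\exp(\gamma_0+\gamma_1B_t^X).
\]
At $\beta=0$, $X$ is Poisson and $Y$ is conditionally Poisson given $X$. We have $\psi_\eta=e^{\eta/2}$, $\psi_\beta=e^{\eta/2}B_0^Y$ and $\E[B_0^Y|\cG^V]=1-q$, where $q=\exp(-\int_{-1}^0\lambda_Y\,dt)$. Hence
\[
2n\TEE\dlim w\,\chi^2(1),\qquad w=\frac{\E[q(1-q)]}{\E q\,(1-\E q)} .
\]
The weight equals $1$ exactly when $\gamma_1=0$, that is, without feedback. If $\eta$ is fixed while $\gamma_0\to-\infty$ and $\gamma_0+\gamma_1\to\infty$, then $q$ tends to the indicator that $X$ is silent on $[-2,0)$, and $w\to0$. Under local alternatives the nested statistic has limiting non-centrality $\lim 2n\TE/w$. It can therefore overstate the TE rate by an arbitrarily large factor, even at weak coupling.

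The binary example of \cite{BB} behaves similarly. There $X_t$ copies $Y_{t-1}$ with probability $a$, $Y_t$ copies $X_{t-1}$ with probability $a'$, and otherwise each is a fresh fair sign. The process splits into two independent interleaved chains, so $X_t$ depends on its own past only through $X_{t-2}$, with correlation $aa'$. Thus
\[
\TE=h(a)-h(aa'),\qquad h(y)=\tfrac12(1+y)\log(1+y)+\tfrac12(1-y)\log(1-y).
\]
At $a=0.4$, $a'=0.6$ this is about $0.0532$, against the one-lag value $0.0823$. At $a=0$, in the saturated first-order model, the coupling scores are $xY_{-1}$ and $xX_{-1}Y_{-1}$, and $F_{\rm eff}$ is the identity. Since $\E[Y_{-1}|\cG^V]=a'X_{-2}$, the null law is $(1-a'^2)\chi^2(2)$.

It might seem that $\cG^V$ in \eqref{eq:J} could be replaced by $\sigma(V_{<0})$. This is the exchange of intersection and supremum of $\sigma$-fields, a known pitfall in filtering \cite{vH}, and a standard parity example shows that it would make Theorem~\ref{t:main} false. Let the $Y_t$ be independent signs with mean $\theta$, and let $X_t=Y_tY_{t-1}$. Then $f_\theta=\frac12(1+\theta xY_{-1})$. At $\theta^*=0$ the sign $Y_{-1}$ is independent of $X_{<0}$, so the replacement would give $J=1$. But $Y_{-1}$ is measurable with respect to every $\cA_k^V$, so \eqref{eq:J} gives $J=0$. The latter is correct. For $\theta\ne0$ the products $Y_{-1}Y_{-j}$ are functions of $X_{<0}$, and their averages tend to $\theta Y_{-1}$, so $\TE$ vanishes identically.

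In conclusion, under the stated conditions the TE of a fitted model is an efficient estimator with a weighted $\chi^2$ law on the null set $\Theta_0$, in discrete and in continuous time. The weights record how much of the coupling score can be predicted from the past of the target and the conditioning variables, together with the remote past of the system. For the networks of Theorem~\ref{t:spikes} this supplies, in corrected form, the point-process theory suggested in \cite{BB}.

Some restrictions remain. The full model must be well specified, and the limits are local to a fixed $\theta^*$. Conditions (A1) and (A2) exclude long memory. If $H$ is unrecorded, Propositions~\ref{p:diff}--\ref{p:upper} still apply to any root-$n$ normal estimator of $\theta$, but its covariance replaces $F^{-1}$, and the $\chi^2$ bounds must be adjusted accordingly. At zeros of TE outside $\Theta_0$ we have proved only the upper bound (c), and the exact limit there remains open.

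\end{document}
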